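# Distribution-Free Statistical Query Learning from Conflicting Data in Polynomial Time with Dimension-Independent Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

When training batches come from $N$ hidden domains that label the same inputs differently, a learner must separate the domains while it fits them. We show how to do this efficiently, with no assumption on the domain distributions and with batches whose size does not depend on the dimension. Suppose we have polynomially many batches of size two, and one batch of $\tilde O(N^2/\epsilon)$ examples from a domain of inverse-polynomial weight. Then any statistical query algorithm can be executed, with polynomial overhead, as if it ran on that domain alone after at most a $\sqrt\epsilon$ fraction of its examples were deleted. Among batch sizes that do not depend on the algorithm, this one is optimal up to logarithms.

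Consequently, given pairs and $\tilde O(N/\epsilon)$ such batches, every efficient distribution-free statistical query learner yields a polynomial-time learner for conflicting data that outputs at most $N$ models. Randomized learners are covered when examples have polynomial bit length. In particular, $N$ conflicting halfspaces with margin $2^{-b}$ are learnable under arbitrary input distributions in time polynomial in $N$, $b$ and the dimension.

## 1 Introduction

Supervised learning usually fits one predictor to all of its data. This fails when labels depend on a context that was never recorded, such as the identity of an annotator. Zhang, Jiang and Chen (2021) model the situation by drawing each training batch from one of $N$ hidden domains. Their method, LEAF, maintains several models and trains on each batch the model that fits it best. In their experiments it often approaches a baseline that is told the domain of every example, even with batches of size one or two.

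The theory does not yet explain why such small batches could be enough. LEAF is only known to reach a stationary point, under a monotonicity condition. Its generalization bound contains a term of order $\sqrt{d/n}$, for VC-dimension $d$ and batch size $n$. The bound is therefore informative only when one batch is already large enough to learn its own domain. This leaves a basic question: *can conflicts be resolved in polynomial time when every batch is far too small to learn from?*

We give a positive answer for distribution-free learners in the statistical query (SQ) model of Kearns (1998). These learners access data only through approximate averages, as gradient and cutting-plane methods do.

The difficulty is precision. An SQ learner needs averages whose accuracy improves with the dimension, and a batch of bounded size identifies its domain only coarsely. The remaining error acts like label noise from the other domains, which the learner need not tolerate.

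Our main idea is to avoid estimating the averages of the domain at all. It suffices to give answers that are accurate for *some* distribution obtained from the domain by deleting a few examples. Deletion introduces no wrong labels, so a distribution-free learner is barely affected by it. Our algorithm, PRUNE, certifies that such a distribution exists without computing it.

We make three contributions.

- **Simulation.** From pairs and one batch of size $\tilde O(N^2/\epsilon)$ from a domain of inverse-polynomial weight, PRUNE runs any SQ algorithm on a slightly thinned copy of that domain. The overhead is polynomial, also in $N$.
- **Learning.** With $\tilde O(N/\epsilon)$ such batches and a distribution-free SQ learner, we obtain at most $N$ models. Their error nearly matches what that learner guarantees when domain identities are known.
- **Lower bounds.** A simulation whose batch size is independent of the algorithm needs $\Omega(N^2/\epsilon)$ examples. Even learning a halfspace from pairs and one batch needs $\Omega(N/\epsilon)$.

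### 1.1 Related work

The data model of many pairs and a few longer batches is due to Kong et al. (2020), as is the use of pairs to estimate second moments across domains. They treat linear regression with isotropic sub-Gaussian inputs and separated regression vectors.

The closest work is that of Jain et al. (2023). They run gradient descent for the domain of a reference batch and use pairs to reduce the dimension of each gradient. Our result differs in two ways. (i) They treat linear regression with hypercontractive, well-conditioned inputs, while we treat any distribution-free SQ learner and arbitrary distributions. (ii) They spend fresh reference examples on every gradient step, while our reference batch does not grow with the number of steps or their precision. In their setting they need shorter batches, of size $\tilde O(\sqrt N)$, and far fewer pairs. List-decodable regression from batches (Das et al., 2023; Diakonikolas et al., 2025) also relies on linearity and moment conditions.

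For general models, statistical guarantees are known. Batches of size $2N-1$ identify any mixture of $N$ distributions, but recovery at that size can take exponentially many batches in $N$ (Rabani et al., 2014; Vandermeulen and Scott, 2019). Aliakbarpour et al. (2024) and Alon et al. (2024) study when a bounded number of examples per task suffices in meta-learning. Their general learners solve empirical risk minimization problems that need not be tractable. To our knowledge, no guarantee polynomial in $N$ and $d$ with dimension-independent batches was known even for halfspaces under arbitrary inputs.

We borrow several tools. Ridge confidence sets and the determinant potential come from linear bandits (Abbasi-Yadkori et al., 2011). Consulting scarce data only when a synthetic answer is unreliable follows Hardt and Rothblum (2010). We use approachability (Blackwell, 1956) and a separation argument in the style of the dense model theorem (Reingold et al., 2008). Setting aside small regions one at a time is reminiscent of Diakonikolas et al. (2019). The new steps are a certificate that an *unknown* distribution can be thinned to match given answers, and a way to merge failed certificates into one informative measurement.

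## 2 Problem formulation and PRUNE framework

**Notation.** Let $\mathcal Z=\mathcal X\times\mathcal Y$. For a signed measure $\nu$ we write $\nu[f]=\int f\,d\nu$, also for vector- and matrix-valued $f$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. Norms of functions and inequalities between functions are pointwise. The notation $\tilde O$ hides only logarithms of $N$ and of the weight, accuracy and confidence parameters. Running times count real arithmetic operations, with square roots and singular value decompositions available at polynomial cost.

### 2.1 Problem formulation

The domains are arbitrary distributions $P_1,\dots,P_N$ on $\mathcal Z$, with weights $Q(1),\dots,Q(N)$ summing to one. Weights may vanish, so $N$ need only be an upper bound. A *batch* is obtained by drawing $i\sim Q$ and then drawing independent examples from $P_i$. The index $i$ is hidden. A *pair* is a batch of size two.

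Given a loss $\ell(h,z)\in[0,1]$, let $er_P(h)=P[\ell(h,\cdot)]$. As in Zhang et al. (2021), the error of a model set $H$ is
$$er(H)=\sum_{i=1}^N Q(i)\min_{h\in H}er_{P_i}(h).$$

**Definition 2.1 (SQ algorithm).** A $(q,\gamma)$-algorithm $\mathcal A$, with $\gamma\in(0,1]$, adaptively chooses queries $\phi_1,\dots,\phi_q:\mathcal Z\to[-1,1]$ and receives answers $a_1,\dots,a_q\in[-1,1]$. A run is *valid for* $P$ if $|a_j-P[\phi_j]|\le\gamma$ for all $j$. Its *cost* $t_{\mathcal A}$ bounds $q$, $1/\gamma$, its running time on any answers, and the time to evaluate a query or the loss of its output.

**Definition 2.2 (Distribution-free learner).** Fix a family $\mathcal G$ of benchmark functions $\mathcal Z\to[0,\infty]$, and put $\mathrm{opt}(P)=\inf_{G\in\mathcal G}P[G]$. An SQ algorithm is a *distribution-free $\epsilon$-learner* if, for every $P$, every valid run outputs $h$ with $er_P(h)\le\mathrm{opt}(P)+\epsilon$. A randomized learner must achieve this with probability at least $2/3$ against every oracle that gives valid answers.

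Realizable learning is a special case. Each target function contributes the benchmark that is $0$ on examples it labels correctly and $\infty$ elsewhere. Taking $\mathcal G$ to consist of losses or surrogate losses covers noisy labels.

**Definition 2.3 (Thinning).** A distribution $P'$ is an *$\epsilon$-thinning* of $P$ if $dP'=\omega\,dP/P[\omega]$ for some $\omega:\mathcal Z\to[0,1]$ with $P[(1-\omega)^2]\le\epsilon$.

Thus $P'$ results from keeping each example $z$ with probability $\omega(z)$. At most a $\sqrt\epsilon$ fraction is deleted, and nothing is added.

### 2.2 Overall framework

Fix a *reference batch* from a domain $P$ of weight at least $w$. Embed each bounded function in $\mathbb R^N$ by
$$v(f)=\big(\sqrt{Q(i)}\,P_i[f]\big)_{i\le N}.$$
A pair $(z,z')$ satisfies $\mathbb E f(z)g(z')=\langle v(f),v(g)\rangle$. Pairs therefore reveal these inner products to any inverse-polynomial accuracy. Moreover,
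$$P[f]=\langle\theta,v(f)\rangle\quad\text{for a fixed }\theta\text{ with }\|\theta\|^2\le 1/w.\tag{1}$$

PRUNE keeps a *record* of functions $F_j$, together with estimates $y_j$ of $P[F_j]$ taken from the reference batch. Ridge regression gives
$$V=wI+\sum_j v(F_j)v(F_j)^\top,\qquad \hat\theta=V^{-1}\sum_j y_jv(F_j),$$
$$\mu[f]=\langle\hat\theta,v(f)\rangle,\qquad e(f)=V^{-1/2}v(f).$$
The signed measure $\mu$ is the current estimate of $P$, and $\|e(f)\|$ measures its uncertainty about $f$. For $f=(f_1,\dots,f_p)$, let $E(f)$ be the $p\times N$ matrix with rows $e(f_k)^\top$.

### 2.3 Certifying a thinning

PRUNE also keeps a function $\pi:\mathcal Z\to[0,1]$ that marks where $\mu$ is unreliable. It answers queries using $(1-\pi)\mu$, normalized. It then tries to certify that these answers are valid for a thinning of the form
$$\omega=(1-\pi)(1+\pi r),\qquad |r|\le1.$$

The tilt $r$ must cancel the difference between $P$ and $\mu$ on all queries. The effect of a tilt can be predicted only under $\mu$, so a second tilt must cancel the error of the first, and so on. We look for a chain of corrections that works for every $P$ consistent with the record and halves the remaining error at each step. Finding each link is a convex problem.

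If a link cannot be found, we obtain a *witness*. It locates examples on which $\mu$ is unreliable, and we raise $\pi$ there. One witness may involve far too little probability mass to be seen in the reference batch. However, all witnesses concern the same $N$-dimensional uncertainty, so they can be aligned and added. When $\pi$ has grown noticeably, their sum is a *probe*: a function that is both uncertain and measurable from few examples.

**Overall algorithm.** PRUNE alternates between (i) running $\mathcal A$ and raising $\pi$ until it obtains a certificate or a probe, and (ii) measuring the probe and extending the record. The record never exceeds $\tilde O(N)$ entries. Pseudocode is in Appendix A.

## 3 Theoretical analysis

We address three questions. (i) Can an algorithm be run on one hidden domain? (ii) Does this give a small and accurate model set? (iii) How long must the reference batch be? Proofs are in Appendix B. Throughout, $\epsilon,\delta\in(0,1/4]$ and $w\in(0,1]$.

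**Simulation.** The first result applies to every SQ algorithm.

**Theorem 3.1 (Simulation on a hidden domain).** *PRUNE is given an SQ algorithm $\mathcal A$, access to pairs, and one batch of*
$$n=O\Big(\frac{N^2}{\epsilon}\log^5\frac{N}{w\epsilon\delta}\Big)$$
*examples from a domain $P$ of weight at least $w$. With probability at least $1-\delta$, it returns a run of $\mathcal A$ that is valid for some $\epsilon$-thinning of $P$. The time and the number of pairs are polynomial in $N$, $t_{\mathcal A}$, $1/w$, $1/\epsilon$ and $\log(1/\delta)$.*

*Remark 3.2.* The proof uses only (1), so $P$ may be any distribution $\sum_i c_iP_i$ with real coefficients satisfying $\sum_i c_i^2/Q(i)\le1/w$. This covers cross-domain noise in the pairs. Suppose each example in a pair is independently replaced, with probability $p<1/2$, by a draw from a fixed mixture of the other domains. By a Neumann series, each clean domain is a combination of the noisy ones with $\|c\|_1\le1/(1-2p)$. The theorem then holds for a clean reference batch with $w=(1-2p)^2\min_iQ(i)$.

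**Learnability.** Let $\mathrm{OPT}=\sum_iQ(i)\,\mathrm{opt}(P_i)$. This is the benchmark for a learner that is told the domain of every example.

**Theorem 3.3 (Learning from conflicting data).** *Let $\mathcal A$ be a deterministic distribution-free $\epsilon$-learner. From pairs and $O(\frac N\epsilon\log\frac N\delta)$ batches of size $O(\frac{N^2}{\epsilon}\log^5\frac N{\epsilon\delta})$, one can compute a model set $H$ such that, with probability at least $1-\delta$,*
$$|H|\le N\qquad\text{and}\qquad er(H)\le\mathrm{OPT}+20\sqrt{\epsilon\,\mathrm{OPT}}+101\epsilon.$$
*The time and the number of pairs are polynomial in $N$, $t_{\mathcal A}$, $1/\epsilon$ and $\log(1/\delta)$. The same holds for randomized $\mathcal A$ when $\mathcal Z$ is finite, with these polynomials also depending on $\log|\mathcal Z|$.*

In terms of the size $n$ of the longer batches, the excess error is $\tilde O(\sqrt{\mathrm{OPT}\cdot N^2/n}+N^2/n)$. Unlike the allocation term of Zhang et al. (2021), it does not involve the complexity of the model class.

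**Corollary 3.4 (Linear models).** *Let the domains have arbitrary, possibly different, input distributions on $\mathbb R^d$, and let $b\ge1$. Suppose each domain has a parameter $\vartheta^*$ of norm at most $1/2$, and consider either of two tasks.*

1. *Classification: almost surely $\langle\vartheta^*_y-\vartheta^*_{y'},x\rangle\ge2^{-b}\|x\|>0$ for all classes $y'\ne y$.*
2. *Regression: almost surely $y=\langle\vartheta^*,x\rangle$, and a prediction is an error if it is off by more than $2^{-b}\|x\|$.*

*From pairs and $\tilde O(N/\epsilon)$ batches of size $\tilde O(N^2/\epsilon)$, one can find at most $N$ linear models with $er(H)\le\epsilon$, with probability at least $1-\delta$. The time is polynomial in $N,d,b,1/\epsilon,\log(1/\delta)$ and the number of classes.*

*Remark 3.5.* For noisy labels, Theorem 3.3 applies to SQ gradient descent (Feldman et al., 2017) on a convex Lipschitz surrogate that dominates $\ell$, over a bounded parameter ball. The radius and the Lipschitz constant affect the time and the number of pairs, but not the batch size.

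**Necessary batch size.** Unlimited pairs cannot replace the reference batch.

**Theorem 3.6 (Lower bounds).** *Let $N$ be a sufficiently large power of two, let $\epsilon\le2^{-12}$, and let $Q$ be uniform. Consider procedures with unlimited time that receive the exact law of a pair and one batch of $n$ examples from a domain $P$.*

1. *There is an SQ algorithm, of cost $2^{O(N)}/\sqrt\epsilon$, for which returning a run valid for an $\epsilon$-thinning of $P$ with probability at least $1/2$ requires $n=\Omega(N^2/\epsilon)$ in the worst case.*
2. *When the domains are labeled by halfspaces in $\mathbb R^N$, outputting one model with expected error at most $\epsilon$ on $P$ requires $n=\Omega(N/\epsilon)$ in the worst case.*

Hence Theorem 3.1 is optimal, up to logarithms, among bounds on $n$ that do not depend on $\mathcal A$.

## 4 Limitations and discussion

**Scope of the reduction.** The learning guarantee needs a distribution-free SQ learner. It does not cover learners designed for one input distribution, and it says nothing about the convergence of LEAF itself. The polynomial bounding the number of pairs has large degree.

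**Batch size and number of models.** For learning from one reference batch, as opposed to simulation, a gap between $N$ and $N^2$ remains. We also guarantee only $|H|\le N$, although fewer models may suffice when many domains do not conflict.

## Appendix A. Pseudocode

Let $C_0$ be a large absolute constant, and set
$$L=\ln\frac N{w\epsilon\delta},\quad T=\lceil C_0NL\rceil,\quad\beta=\sqrt{T+1},\quad\kappa=\frac1{2\beta},\quad B=1+\frac\beta{\sqrt w},$$
$$\epsilon_0=\frac\epsilon{16},\quad\eta=\frac\gamma{120\beta B\sqrt q},\quad\alpha=\frac{\eta\epsilon_0}B,\quad\sigma_k=\frac{\kappa\epsilon_0}{8k(1+\ln N)}.$$
A *probe* is a function $f:\mathcal Z\to\mathbb R^N$ with
$$\|f\|\le1,\qquad P[\|f\|^2]\le\epsilon,\qquad\|E(f)\|_*\ge\kappa\epsilon_0/4.$$

**Algorithm 1 (PRUNE).** Initialize the record with the constant function $F_1\equiv8\beta$ and $y_1=8\beta$.

1. Begin a phase with $\pi\equiv0$ and $s=0$.
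2. For $f\in\{\pi,\pi^2\}$, estimate $\|e(f)\|$ within $\kappa\epsilon_0/2$. If an estimate is at least $3\kappa\epsilon_0/2$, take $(f,0,\dots,0)$ as the probe and go to Step 6.
3. Estimate $\mu[\pi^2]+s\alpha\eta$ within $\epsilon_0/2$. If the estimate is at least $3\epsilon_0/2$, merge this phase's witnesses into a probe (Lemma B.4) and go to Step 6.
4. Start $\mathcal A$ afresh. For each query $\phi_j$, compute $\bar a_j$ within $\eta/B$ of $\mu[(1-\pi)\phi_j]/\mu[1-\pi]$, and answer with $\bar a_j$ clipped to $[-1,1]$. At the end, put
$$\psi=\frac{1-\pi}{3B\sqrt q}\,(\phi_j-\bar a_j)_{j\le q}.$$
5. Apply the test of Lemma B.3 to $(\psi,\pi)$. If it accepts, return the run. If it gives a witness $(\rho,\Lambda)$, store it, set $\pi\leftarrow\pi+\alpha\|\Lambda\psi\|$ and $s\leftarrow s+1$, and go to Step 2.
6. Measure the probe and extend the record (Lemma B.5). Go to Step 1.

Only Step 6 reads the reference batch. The algorithm aborts if it exceeds the time or sample bounds proved below.

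## Appendix B. Proofs

### B.1 Technical lemmas and intermediate results

Call a record of length $k$ *sound* if $k\le T$ and $\sum_j(y_j-P[F_j])^2\le k$. The lemmas in this section assume a sound record. All recorded functions and values will be bounded by $1/\sigma_N$.

**Lemma B.1 (Confidence bound).** *Every bounded $f:\mathcal Z\to\mathbb R^p$ satisfies $\|P[f]-\mu[f]\|\le\beta\|E(f)\|$. If $\|f\|\le1$, then $\|E(f)\|\le w^{-1/2}$ and $\|\mu[f]\|\le B$. Also, $\mu[1]\ge7/8$.*

*Proof.* The nonnegative quadratic $\Phi(x)=w\|x\|^2+\sum_j(\langle x,v(F_j)\rangle-y_j)^2$ equals $\Phi(\hat\theta)+\|V^{1/2}(x-\hat\theta)\|^2$. By (1) and soundness, $\Phi(\theta)\le1+T=\beta^2$. Since $P[f]-\mu[f]=E(f)V^{1/2}(\theta-\hat\theta)$, the first claim follows.

If $\|f\|\le1$, then $\sum_k\|v(f_k)\|^2=\sum_iQ(i)\|P_i[f]\|^2\le1$. As $V\succeq wI$, this bounds $\|E(f)\|$, and the first claim then bounds $\|\mu[f]\|$.

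Finally, $V\succeq v(F_1)v(F_1)^\top$ gives $\|e(F_1)\|\le1$. Thus $\|e(1)\|\le1/(8\beta)$ and $|\mu[1]-1|\le1/8$. ∎

We use the inequality of Powers and Størmer (1970): for positive semidefinite $A$ and $A'$,
$$\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|_*.\tag{2}$$

**Lemma B.2 (Estimation from pairs).** *Let $f:\mathcal Z\to[-1,1]^p$. With probability $1-\delta'$, one can compute $\mu[f]$ within $\xi$, and a matrix $\tilde E$ with $\|\tilde E-E(f)O\|\le\xi$ for some orthogonal $O$. The numbers of pairs, function evaluations and operations are polynomial in $p,T,1/\sigma_N,1/w,1/\xi$ and $\log(1/\delta')$.*

*Proof.* Let $\Gamma$ be the Gram matrix of the $v(F_j)$, and let $u_g=(\langle v(F_j),v(g)\rangle)_j$. The Woodbury identity gives
$$\mu[g]=y^\top(\Gamma+wI)^{-1}u_g,$$
$$w\langle e(g),e(g')\rangle=\langle v(g),v(g')\rangle-u_g^\top(\Gamma+wI)^{-1}u_{g'}.$$
Estimate the inner products on the right from fresh pairs, using Hoeffding's inequality. Because $\Gamma+wI\succeq wI$, perturbations of norm below $w/2$ are amplified by only a polynomial factor. We thus obtain $\mu[f]$ and $A=E(f)E(f)^\top$ within any inverse-polynomial error $\xi'$.

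Let $\tilde A=\tilde E\tilde E^\top$ be the positive semidefinite matrix of rank at most $N$ nearest to the estimate of $A$, with $\tilde E$ of size $p\times N$. Then $\|\tilde A-A\|\le2\xi'$. The matrices $E(f)^\top\tilde E$ and $A^{1/2}\tilde A^{1/2}$ have the same nonzero singular values. Hence, by (2),
$$\min_O\|\tilde E-E(f)O\|^2=\operatorname{tr}A+\operatorname{tr}\tilde A-2\|A^{1/2}\tilde A^{1/2}\|_*\le\|A^{1/2}-\tilde A^{1/2}\|^2\le2\sqrt p\,\xi'.$$
Choose $\xi'$ small enough. ∎

From now on, assume that every use of Lemma B.2 succeeds. We account for failures in Section B.2.

For $g,\rho:\mathcal Z\to\mathbb R^q$, let $M(g,\rho)$ be the $q\times qN$ matrix with entries
$$M(g,\rho)_{j,(k,i)}=e(g_j\rho_k)_i.$$
Given $\psi$, define $S(\rho)=\big(M(\psi,\rho)M(\psi,\rho)^\top\big)^{1/2}$. By linearity of $e$, for every vector $\lambda$ and every $q\times q$ matrix $\Lambda$,
$$\|S(\rho)\lambda\|=\|E(\langle\lambda,\psi\rangle\rho)\|,\qquad\|M(\Lambda\psi,\rho)\|_*=\|\Lambda S(\rho)\|_*\ge\langle\Lambda,S(\rho)\rangle.\tag{3}$$
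Lemma B.2 and (2) let us estimate $S(\rho)$ to any inverse-polynomial accuracy.

A *witness* for $(\psi,\pi)$ consists of a function $\rho$ with $\|\rho\|\le1$ and a matrix $\Lambda$ with $\|\Lambda\|\le1$, such that
$$\langle\Lambda,S(\rho)\rangle\ge\kappa\,\mu\big[\pi\|\Lambda\psi\|\big]+\eta.\tag{4}$$

**Lemma B.3 (Certificate or witness).** *Let $\|\psi\|\le1$ and $0\le\pi\le1$. There is a polynomial-time test that either finds a witness or accepts. If it accepts, then for every unit vector $\lambda$, the function $g=\langle\lambda,\psi\rangle$ satisfies*
$$|P[g]-\mu[g]|\le P[\pi|g|]+9\beta\eta.$$

*Proof.* Let $\rho_0$ be a constant unit vector. Given $\rho_j$ with $\|\rho_j\|\le1$, we find either a witness or a function $\rho_{j+1}$ with
$$\|\rho_{j+1}\|\le\pi,\qquad\big\|S(\rho_j)-\kappa\mu[\rho_{j+1}\psi^\top]\big\|\le4\eta.\tag{5}$$

*Finding one link.* Set $A_0=0$. For $t=1,2,\dots$, with the convention $0/0=0$, put
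$$\Lambda_t=\frac{A_{t-1}}{\|A_{t-1}\|},\qquad\chi_t=\pi\,\frac{\Lambda_t\psi}{\|\Lambda_t\psi\|}.$$
Compute $X_t$ within $\eta$ of $S(\rho_j)-\kappa\mu[\chi_t\psi^\top]$. We have $\langle\Lambda_t,\chi_t\psi^\top\rangle=\pi\|\Lambda_t\psi\|$. So if $\langle\Lambda_t,X_t\rangle>2\eta$, then $(\rho_j,\Lambda_t)$ is a witness, and we return it. Otherwise set $A_t=A_{t-1}+X_t$.

Lemma B.1, applied to $\psi\otimes\rho_j$ and to $\chi_t\otimes\psi$, gives $\|X_t\|\le w^{-1/2}+\kappa B+\eta\le3w^{-1/2}$. Therefore
$$\|A_t\|^2\le\|A_{t-1}\|^2+4\eta\|A_{t-1}\|+9/w\le(\|A_{t-1}\|+2\eta)^2+9/w.$$
By induction, $\|A_t\|\le2\eta t+3\sqrt{t/w}$. At $t=\lceil9/(w\eta^2)\rceil$ we have $\|A_t\|/t\le3\eta$, so the average of $\chi_1,\dots,\chi_t$ satisfies (5).

*Using the chain.* Accept once $J=\lceil\log_2(1/(\eta\sqrt w))\rceil$ links have been found. Fix $\lambda$, and let $p_j=\|E(g\rho_j)\|$. By (3), (5) and Lemma B.1,
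$$p_j\le\kappa\|\mu[g\rho_{j+1}]\|+4\eta\le\kappa\|P[g\rho_{j+1}]\|+\kappa\beta p_{j+1}+4\eta\le\kappa P[\pi|g|]+\tfrac12p_{j+1}+4\eta.$$
Since $p_J\le w^{-1/2}$, iterating gives $p_0\le2\kappa P[\pi|g|]+9\eta$. Finally, $|P[g]-\mu[g]|\le\beta\|e(g)\|=\beta p_0$, and $2\kappa\beta=1$. ∎

**Lemma B.4 (Merging witnesses).** *Suppose a phase has produced $s$ witnesses, each for a function $\psi$ with $\|\psi\|\le1$, and $\mu[\pi^2]+s\alpha\eta\ge\epsilon_0$. In polynomial time one can construct $f:\mathcal Z\to\mathbb R^N$ with $\|f\|\le\pi$ and $\|E(f)\|_*\ge\kappa\epsilon_0/4$.*

*Proof.* The hypothesis forces $s\ge1$. Let the $l$-th witness be $(\rho^l,\Lambda^l)$, found for $(\psi^l,\pi_{l-1})$. Put $g^l=\Lambda^l\psi^l$ and $M_l=M(g^l,\rho^l)$. Then $\pi_0=0$, $\pi_l=\pi_{l-1}+\alpha\|g^l\|$ and $\pi_s=\pi$. By (3) and (4),
$$\alpha\|M_l\|_*\ge\kappa\alpha\,\mu\big[\pi_{l-1}\|g^l\|\big]+\alpha\eta=\frac\kappa2\mu[\pi_l^2-\pi_{l-1}^2]-\frac\kappa2\alpha^2\mu\big[\|g^l\|^2\big]+\alpha\eta.$$
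Since $\alpha\,\mu[\|g^l\|^2]\le\alpha B\le\eta$ and $\kappa\le1$, the right side is at least $\frac\kappa2(\mu[\pi_l^2-\pi_{l-1}^2]+\alpha\eta)$. Summing over $l$ gives
$$\alpha\sum_l\|M_l\|_*\ge\kappa\epsilon_0/2.\tag{6}$$

Apply Lemma B.2 once, to all the functions $g^l_j\rho^l_k$ together. Rotating $e$ by the common matrix $O$ changes none of the nuclear norms involved, so we may work in the rotated coordinates. We obtain matrices $\tilde M_l$ with $\|\tilde M_l-M_l\|_*\le\kappa\epsilon_0/(8s)$.

A singular value decomposition gives $W_l$ of operator norm at most one with $\langle W_l,\tilde M_l\rangle=\|\tilde M_l\|_*$. Hence $\langle W_l,M_l\rangle\ge\|M_l\|_*-\kappa\epsilon_0/(4s)$. Define
$$f_i=\alpha\sum_l\sum_{j,k}(W_l)_{j,(k,i)}\,g^l_j\,\rho^l_k,\qquad i\le N.$$
The $l$-th summand of $f$ is $\alpha Y_l^\top\rho^l$, where $Y_l$ is $W_l^\top g^l$ reshaped into a $q\times N$ matrix. Its norm is at most $\alpha\|g^l\|$, so $\|f\|\le\pi$. By (6) and $\alpha\le1$,
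$$\|E(f)\|_*\ge\operatorname{tr}E(f)=\alpha\sum_l\langle W_l,M_l\rangle\ge\kappa\epsilon_0/4.\qquad∎$$

**Lemma B.5 (Measuring a probe).** *Let $L'=\ln(4T/\delta)$ and $n_0=\lceil8\epsilon L'/\sigma_1^2\rceil$. Given a probe, one can choose $k\in\{1,\dots,N\}$ and $k$ functions whose addition to the record multiplies $\det V$ by at least $2^k$. Their empirical means on $kn_0$ fresh reference examples have total squared error at most $k$, except with probability $\delta/(2T)$.*

*Proof.* The singular values of $E(f)$ sum to at least $\kappa\epsilon_0/4\ge\sum_{k\le N}2\sigma_k$. So for some $k$, the $k$-th largest is at least $2\sigma_k$. Compute $\tilde E$ within $\sigma_N/2$, and choose a $k$ for which its $k$-th singular value is at least $3\sigma_k/2$. Let $U$ hold its top $k$ left singular vectors, and put $F=U^\top f/\sigma_k$.

All $k$ singular values of $E(F)$ are at least one. Adding the coordinates of $F$ to the record replaces $V$ by $V^{1/2}(I+E(F)^\top E(F))V^{1/2}$. This proves the determinant claim.

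We use the vector Bernstein inequality (Smale and Zhou, 2007, Lemma 2). It states that the mean of $\nu$ independent copies of a vector $X$, with $\|X\|\le1$ and $\mathbb E\|X\|^2\le\epsilon$, is within $2L'/\nu+\sqrt{2\epsilon L'/\nu}$ of $\mathbb EX$, except with probability $2e^{-L'}$. Take $X=U^\top f$ and $\nu=kn_0\ge2L'/\epsilon$. Since $\sigma_k=\sigma_1/k$, the squared error for $F$ is at most $8\epsilon L'/(\sigma_k^2kn_0)\le k$. ∎

### B.2 Proof of Theorem 3.1

We first assume that all estimates meet their stated accuracy.

**Analysis of one phase.** Suppose the record is sound. We show by induction that $0\le\pi\le1$ and $P[\pi^2]\le4\epsilon_0$ whenever Step 2 begins. Both hold initially.

If Step 2 exits, its function satisfies $\|e(f)\|\ge\kappa\epsilon_0$ and $|f|\le\pi$, so it gives a probe. If Step 3 exits, Lemma B.4 applies and also gives a probe.

Otherwise, Lemma B.1 shows that $\mu$ and $P$ differ by at most $\epsilon_0$ on each of $\pi$ and $\pi^2$. Step 3 shows that $\mu[\pi^2]+s\alpha\eta\le2\epsilon_0$. Hence
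$$P[\pi^2]+s\alpha\eta\le3\epsilon_0.\tag{7}$$
As $\epsilon_0\le1/64$, we get $\mu[\pi]\le\sqrt{3\epsilon_0}+\epsilon_0\le1/4$, and so $5/8\le\mu[1-\pi]\le B$. Step 4 is therefore well defined, $|\bar a_j|\le2B$, and
$$\|\psi\|\le1-\pi,\qquad\|\mu[\psi]\|\le\eta.\tag{8}$$
The update in Step 5 keeps $\pi\le1$ and raises $\pi^2$ by at most $2\alpha\le\epsilon_0$. This completes the induction. By (7), a phase starts $\mathcal A$ at most $3B/\eta^2+1$ times.

**Correctness on acceptance.** By Lemma B.3 and (8), every $g=\langle\lambda,\psi\rangle$ with $\|\lambda\|=1$ satisfies
$$P[g]-P[\pi|g|]\le10\beta\eta.$$
Consider the convex set $\mathcal K=\{P[(1+\pi r)\psi]:|r|\le1\}\subset\mathbb R^q$. The left side above equals $\min_{x\in\mathcal K}\langle\lambda,x\rangle$, attained at $r=-\operatorname{sign}g$. If $\mathcal K$ were at distance greater than $10\beta\eta$ from the origin, a separating unit vector would violate the inequality. So some $r$ satisfies $\|P[(1+\pi r)\psi]\|\le20\beta\eta$.

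Put $\omega=(1-\pi)(1+\pi r)$. Then $(1-\pi)^2\le\omega\le1$, so (7) gives $P[(1-\omega)^2]\le4P[\pi^2]\le\epsilon$. Thus $\omega$ defines an $\epsilon$-thinning $P'$, and $P[\omega]\ge1/2$. For every $j$,
$$|P'[\phi_j]-\bar a_j|=\frac{|P[\omega(\phi_j-\bar a_j)]|}{P[\omega]}\le2\cdot3B\sqrt q\cdot20\beta\eta=\gamma.$$
Clipping does not increase this error, so the run is valid for $P'$.

**Length of the record.** The initial record is sound. Suppose a sound record is extended to length $k'$, so that $k'\le T+N\le2T$. Lemma B.5 and the arithmetic–geometric mean inequality give
$$2^{k'-1}\le\frac{\det V}{w^N}\le\Big(\frac{\operatorname{tr}V}{Nw}\Big)^N\le\Big(1+\frac{2T}{Nw\sigma_N^2}\Big)^N.$$
Hence $k'=O(N(L+\log T))=O(N(L+\log C_0))$, with absolute implied constants. For $C_0$ large enough, $k'\le T$. With the error bound of Lemma B.5, the record stays sound.

Every phase that does not return lengthens the record. So PRUNE returns within $T$ phases, having read at most
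$$Tn_0=O\big(T^2(1+\ln N)^2L'/\epsilon\big)=O(N^2L^5/\epsilon)$$
reference examples.

**Time and failure probability.** There are polynomially many steps. Each defines new functions from queries and earlier functions by polynomially many operations. Storing all of them in one shared circuit makes each evaluable in polynomial time. Divide failure probability $\delta/2$ among the uses of Lemma B.2. The at most $T$ measurements contribute another $\delta/2$. Every estimate uses fresh data, so these bounds hold conditionally on the past. ∎

### B.3 Proof of Theorem 3.3

Set $w=\epsilon/N$ and draw $m=\lceil w^{-1}\ln(3N/\delta)\rceil$ long batches. With probability $1-\delta/3$, every domain of weight at least $w$ supplies one. Reserve $O(\epsilon^{-1}\log(m/\delta))$ examples from each batch. Run PRUNE on the rest of each batch with confidence parameter $\delta'=\delta/(6m)$, and call the outputs *candidates*.

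**Error on the thinning.** Consider a batch from a domain $P$ of weight at least $w$. We claim that, except with probability $2\delta'$, its candidate $h$ satisfies
$$er_{P'}(h)\le\mathrm{opt}(P')+5\epsilon\tag{9}$$
for some $\epsilon$-thinning $P'$ of $P$. For deterministic $\mathcal A$, this follows from Theorem 3.1.

For randomized $\mathcal A$, the thinning may depend on the coins, so we amplify first. Assume without loss of generality that $\gamma\le\epsilon$. Give PRUNE the following algorithm, with tolerance $\gamma/2$: run $k$ independent copies of $\mathcal A$ in turn, query the errors of their outputs, and return the best one. Use fresh coins at each of its at most $D$ starts, where $D$ is polynomial in $k$ and the other parameters.

Let $\nu=\lceil C\gamma^{-2}\log(kq/\epsilon)\rceil$ for a large constant $C$, and fix an empirical distribution $\hat P$ on $\nu$ points. Call a copy *bad* if its run is valid for $\hat P$ at tolerance $\gamma$, yet its output has error above $\mathrm{opt}(\hat P)+\epsilon$ on $\hat P$. Given the past, this has probability at most $1/3$. Indeed, PRUNE becomes a valid oracle for $\hat P$ if its answers are corrected from the first invalid one onward.

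For a polynomially large $k$, we have $D|\mathcal Z|^\nu3^{-k}\le\delta'$. So, except with probability $\delta'$, there is no start and no $\hat P$ for which all $k$ copies are bad.

Now let the returned run be valid for $P'$. We may assume $\mathrm{opt}(P')<1$, since (9) is otherwise trivial. Choose $G\in\mathcal G$ with $P'[G]\le\min\{1,\mathrm{opt}(P')+\epsilon\}$, and let $\hat P$ consist of $\nu$ independent draws from $P'$.

By Markov's inequality, $\hat P[G]\le P'[G]+\epsilon$ with probability at least $\epsilon/2$. By Hoeffding's inequality, $\hat P$ and $P'$ agree within $\gamma/2$ on all $k(q+1)$ queries, except with probability less than $\epsilon/2$. Fix a $\hat P$ with both properties. All $k$ runs are valid for it, and some copy is not bad. That copy has error at most $\mathrm{opt}(P')+4\epsilon$ on $P'$. Selecting by estimated error loses at most $\epsilon$ more, which proves (9).

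**Error on the domain.** Let $x=er_P(h)$. Since $\omega\le1$, we have $P[\omega]\,\mathrm{opt}(P')\le\mathrm{opt}(P)$. By (9) and Cauchy–Schwarz,
$$x=P[\omega\,\ell(h,\cdot)]+P[(1-\omega)\,\ell(h,\cdot)]\le\mathrm{opt}(P)+5\epsilon+\sqrt{\epsilon x}.$$
Hence $\sqrt x\le\sqrt{\mathrm{opt}(P)}+4\sqrt\epsilon$.

**Selecting the models.** Let $\lambda_b(h)$ be the square root of the empirical error of candidate $h$ on the reserved part of batch $b$. By Bernstein's inequality, with probability $1-\delta/3$ all these values are within $\sqrt\epsilon$ of the square roots of the true errors.

Start with $H$ empty and scan the batches. At batch $b$, add a candidate minimizing $\lambda_b$, unless $H$ already contains a model within $4\sqrt\epsilon$ of that minimum. Two batches from one domain satisfy $|\lambda_b-\lambda_{b'}|\le2\sqrt\epsilon$. Each domain therefore causes at most one addition, and $|H|\le N$.

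Every domain of weight at least $w$ now has a model $h\in H$ with $\sqrt{er_{P_i}(h)}\le\sqrt{\mathrm{opt}(P_i)}+10\sqrt\epsilon$. The other domains have total weight at most $\epsilon$. Squaring, averaging and applying Jensen's inequality gives the theorem. ∎

### B.4 Proof of Corollary 3.4

That halfspaces are SQ learnable under any distribution is due to Blum et al. (1998). We include a short deterministic learner that covers both tasks.

Let $p\ge2$ be the number of parameters, padding if necessary. The parameters that fit an example $z$ form a convex set $K_z$. For a domain as in the corollary, a fixed ball of radius $2^{-b-1}$ inside the unit ball lies in $K_z$ almost surely. For each ball of this radius inside the unit ball, take as a benchmark the function that is $0$ when the ball lies in $K_z$ and $\infty$ otherwise. Then $\mathrm{OPT}=0$, and the learner need only succeed on distributions $P$ that have such a ball.

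Starting from the unit ball, maintain an ellipsoid $\{\vartheta_0+A\zeta:\|\zeta\|\le1\}$ that contains the small ball. Use tolerance $\gamma=\epsilon/(12p^3)$. Query the probability that $\vartheta_0\notin K_z$, and output $\vartheta_0$ if the answer is at most $3\epsilon/4$. Otherwise that probability is at least $\epsilon/2$.

When $\vartheta_0\notin K_z$, a violated linear constraint gives $u_z\ne0$ with $\langle u_z,\vartheta-\vartheta_0\rangle\ge0$ on $K_z$. Put $c(z)=A^\top u_z/\|A^\top u_z\|$ for these examples and $c(z)=0$ for all others. Each of the $2p$ vectors $P[c\,\mathbb 1\{\pm c_i>0\}]$ has nonnegative inner product with every $\zeta$ that corresponds to a point of the small ball. Since $\sum_iP[|c_i|]\ge\epsilon/2$, one of them has norm at least $\epsilon/(4p)$.

Estimate all $2p$ vectors, and let $\tilde c$ be the longest estimate. Then $\|\tilde c\|\ge\epsilon/(6p)$, and on the small ball
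$$\langle\tilde c,\zeta\rangle\ge-\sqrt p\,\gamma\ge-\|\tilde c\|/(2p).$$
The part of the unit ball satisfying this inequality lies in an explicit ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/p)}$ (Grötschel et al., 1988, Section 3.3). The learner therefore stops within $O(p^2b)$ cuts, and we halt it at that point on any answers. Apply Theorem 3.3 with $\epsilon/101$ in place of $\epsilon$. ∎

### B.5 Proof of Theorem 3.6

Let $p=N-1$. Let $u_1,\dots,u_N\in\{\pm1\}^p$ be the rows of a Sylvester–Hadamard matrix with its constant column removed. Then $u_1$ is the all-ones vector, $\sum_iu_i=0$, and $\sum_iu_iu_i^\top=NI$. Draw $s$ uniformly from $\{\pm1\}^p$, and write $\odot$ for the coordinatewise product.

**Part 1.** Let $U$ be uniform on $\mathcal Z=\{\pm1\}^p$. Put $a=32\sqrt\epsilon\le1/2$ and
$$f_s(z)=1+\frac ap\langle s,z\rangle\in[1/2,3/2].$$
Domain $i$ has density $f_{s\odot u_i}$ with respect to $U$, and $P=P_1$. A pair has density $1+a^2\langle z,z'\rangle/p^2$, which does not depend on $s$. The mutual information between $s$ and the batch is at most $n\chi^2(P\|U)=na^2/p$.

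Let $\mathcal A$ query the indicator of every point, with tolerance $2^{-p}\sqrt\epsilon$. Fix a list of answers, and let $A(z)$ be $2^p$ times the answer for $z$. Call $s$ *compatible* if these answers are valid for an $\epsilon$-thinning of $f_sU$. We bound the fraction of compatible $s$.

Every compatible $s$ satisfies, at every point,
$$A\le\frac{f_s}{1-\sqrt\epsilon}+\sqrt\epsilon\le f_s+4\sqrt\epsilon.$$
Fix one compatible $s'$, if any exists, with thinning function $\omega$. Since $U[(1-\omega)^2]\le2\epsilon$, the set $\mathcal S=\{1-\omega\le2\sqrt\epsilon\}$ has $U(\mathcal S)\ge1/2$. On this set, $A\ge\omega f_{s'}-\sqrt\epsilon\ge f_{s'}-4\sqrt\epsilon$. So every compatible $s$ satisfies
$$\langle s'-s,z\rangle\le p/4\qquad\text{for all }z\in\mathcal S.$$

In Hamming distance, $\langle s'-s,z\rangle\ge2\,\mathrm{dist}(s,s')-4\,\mathrm{dist}(z,-s)$. Hence either $\mathrm{dist}(s,s')<p/4$ or $\mathrm{dist}(-s,\mathcal S)\ge p/16$. By Hoeffding's inequality, the first holds for at most an $e^{-p/8}$ fraction of all $s$. The bounded differences inequality gives $U(\mathcal S)\,U(\mathrm{dist}(\cdot,\mathcal S)\ge t)\le e^{-t^2/p}$, so the second holds for at most a $2e^{-p/256}$ fraction.

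Each list of answers is thus compatible with at most a $3e^{-p/256}$ fraction of all $s$. By Fano's inequality, the success probability is at most
$$\frac{na^2/p+\ln2}{p/256-\ln3}.$$
For large $N$, this reaches $1/2$ only if $n=\Omega(p^2/a^2)=\Omega(N^2/\epsilon)$.

**Part 2.** Take the standard basis $x_0,\dots,x_p$ of $\mathbb R^N$ as inputs. Give $x_0$ mass $1-4\epsilon$ and label $+1$, and give each other point mass $4\epsilon/p$. Domain $i$ labels $x_j$ by $(s\odot u_i)_j$, which a halfspace realizes. Let $P=P_1$.

For uniform $i$, the labels of $x_1,\dots,x_p$ are uniform and pairwise independent. So the law of a pair does not depend on $s$. If $n\le p/(16\epsilon)$, each $x_j$ with $j\ge1$ is absent from the batch with probability at least $3/4$, and its label is then an independent fair sign. The expected error is at least $4\epsilon\cdot\frac34\cdot\frac12>\epsilon$. ∎
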